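# Risk Sensitive Performance Bounds from One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Neuneier & Mihatsch (1999) bounds what their risk sensitive policy loses in expected return and in worst case return. It concludes that these losses vanish as the risk parameter $\kappa$ tends to $0$ and to $1$, respectively. The theorem was stated without proof. It cannot be proved as printed, because both of its componentwise upper bounds fail in a problem with four states. We give a short proof of a corrected theorem, which keeps both limits unchanged. It also keeps both bounds, with the original constants, once the problem dependent quantities in them are replaced by their extreme values over all state-action pairs. These bounds follow from finer componentwise ones, which are sharp. The proof consists of a one-step inequality and a telescoping sum of temporal differences.

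## 1 WHY RISK MUST BE MEASURED ALONG THE WAY

An agent can be made cautious by giving negative temporal differences the weight $1+\kappa$ and positive ones the weight $1-\kappa$. One then wants to know how much average return it gives up, and how close it comes to the best possible guarantee. Theorem 2 of Neuneier & Mihatsch (1999) compares both losses with the gap between the optimal expected value and the optimal worst case value, taken at the starting state and action.

The starting point is the wrong place to measure this gap. Think of an investor who will choose tomorrow between a stock and a safe payment slightly below the stock's mean. Today's gap is tiny, since the safe payment is almost optimal on average. Yet an investor who goes on to buy the stock forfeits the whole guarantee. The relevant gaps are those met later along the trajectory.

Subsequent work has mainly studied the underlying operators. The journal version (Mihatsch & Neuneier, 2002) treats contraction, convergence of learning and the limits of the value function. (We describe it from memory, as its full text was not available for comparison.) Shen et al. (2014) extend the method to utility-based shortfall. The present case is that of an expectile (Newey & Powell, 1987) at level $(1-\kappa)/2$. For a fixed policy, Jiang et al. (2024) establish contraction, monotonicity in the level and convergence to the worst case value. Clavier et al. (2024) pass to a robust decision problem through the dual representation of expectiles. We know of no earlier proof or refutation of the two bounds.

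Our argument works directly with returns along trajectories. It needs no duality, no monotonicity in $\kappa$, and no Bellman equation for either the expected or the worst case criterion. Its two ingredients are familiar. The first is the first order condition for expectiles. The second is the telescoping of temporal differences, which also underlies reward shaping (Ng, Harada & Russell, 1999) and the performance difference lemma (Kakade & Langford, 2002). Bounding the loss of a greedy policy by a residual is likewise classical (Williams & Baird, 1994). What we add is the observation that the residuals for the two criteria sum to at most the gap, so that both bounds follow at once.

Section 2 states the problem, section 3 proves the corrected theorem, and section 4 shows that a correction is unavoidable.

## 2 THE RISK SENSITIVE POLICY AND THE CLAIMED BOUNDS

Consider a Markov decision problem (MDP) with finite state set $S$, finite action set $U$, transition probabilities $p_{ij}(u)$, rewards $g_i(u)$ and discount factor $0<\gamma<1$. Policies are maps $\pi:S\to U$. We write $x=(i,u)$ for a state-action pair and $\|\cdot\|$ for the maximum norm over such pairs.

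A *$\pi$-path from $x$* is a sequence $x_k=(i_k,u_k)$ with $x_0=x$, with $p_{i_ki_{k+1}}(u_k)>0$ for $k\ge0$, and with $u_k=\pi(i_k)$ for $k\ge1$. Its return is $R=\sum_{k\ge0}\gamma^kg_{i_k}(u_k)$. Let $\overline Q^\pi(x)$ be the expectation and $\underline Q^\pi(x)$ the infimum of $R$ over these paths. The optimal values and their gap are

$$\overline Q^*=\max_\pi\overline Q^\pi,\qquad \underline Q^*=\max_\pi\underline Q^\pi,\qquad \Delta=\overline Q^*-\underline Q^*\ge0 .$$

Fix $0\le\kappa<1$ and put $\mathcal X^\kappa(t)=(1-\kappa\,\mathrm{sign}\,t)\,t$. The risk sensitive $Q$-function $Q_\kappa$ is the solution $Q$ of

$$\sum_jp_{ij}(u)\,\mathcal X^\kappa\Big(g_i(u)+\gamma\max_{u'}Q(j,u')-Q(i,u)\Big)=0\qquad\text{for all }(i,u).\tag{1}$$

For completeness, here is the usual contraction argument that exactly one solution exists. Let $\mathcal TQ$ be $Q$ plus half the left side of (1). Given $Q_1,Q_2$ and $x$, the difference of the two values of $\mathcal X^\kappa$ at successor $j$ is $\xi_j$ times the difference of their arguments, for some $\xi_j\in[1-\kappa,1+\kappa]$. With $\xi=\frac12\sum_jp_{ij}(u)\xi_j\in[\frac{1-\kappa}2,1]$, this gives
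$$|\mathcal TQ_1(x)-\mathcal TQ_2(x)|\le(1-\xi+\gamma\xi)\,\|Q_1-Q_2\|,$$
so Banach's fixed point theorem applies. From here on we use only equation (1) itself.

Let $V(j)=\max_uQ_\kappa(j,u)$, and let $\pi_\kappa$ be any policy attaining these maxima. Call $j$ a *worst successor* of $x=(i,u)$ if it minimizes $V$ among the states with $p_{ij}(u)>0$. Let $p_\kappa(x)>0$ be the probability of moving from $x$ to a worst successor.

The printed theorem asserts that, at every pair $x$,

$$0\le\overline Q^*-\overline Q^{\pi_\kappa}\le2\kappa\,\frac\gamma{1-\gamma}\,\Delta,\tag{2}$$

$$0\le p_\kappa\,\big(\underline Q^*-\underline Q^{\pi_\kappa}\big)\le\frac{1-\kappa}{2\kappa}\,\frac\gamma{1-\gamma}\,\Delta,\tag{3}$$

and that $\overline Q^{\pi_\kappa}\to\overline Q^*$ as $\kappa\to0$ and $\underline Q^{\pi_\kappa}\to\underline Q^*$ as $\kappa\to1$.

## 3 PERFORMANCE OF THE RISK SENSITIVE POLICY

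We first name the temporal difference at $x=(i,u)$, its mean, and its largest shortfall:

$$d(x,j)=g_i(u)+\gamma V(j)-Q_\kappa(x),$$

$$b(x)=\sum_jp_{ij}(u)\,d(x,j),\qquad s(x)=-\min_{j:\,p_{ij}(u)>0}d(x,j).$$

The minimum is attained exactly at the worst successors. Equation (1) ties $b$ and $s$ together.

**Lemma 1 (Balance Property)** *At every pair, $b\ge0$, $s\ge0$ and*
$$2\kappa\,p_\kappa\,s\;\le\;(1-\kappa)\,b\;\le\;2\kappa\,s.\tag{4}$$

*Proof.* With $t^-=\max(-t,0)$ we have $\mathcal X^\kappa(t)=(1-\kappa)t-2\kappa t^-$. Hence (1) reads
$$(1-\kappa)\,b(x)=2\kappa\sum_jp_{ij}(u)\,d(x,j)^-,$$
and $b\ge0$. By (1), the possible values of $d(x,\cdot)$ are not all positive, so $s\ge0$. Finally, $0\le d^-\le s$ at every possible successor, and $d^-=s$ at the worst ones. The sum therefore lies between $p_\kappa s$ and $s$. ∎

The right half of (4) is a form of a known comparison between expectile and mean (see, e.g., Cascos & Tarsia, 2026).

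To measure a function $f\ge0$ of state-action pairs along the way, define

$$\mathcal A[f](x)=E\sum_{k\ge1}\gamma^kf(x_k),\qquad \mathcal W[f](x)=\sup\sum_{k\ge1}\gamma^kf(x_k).$$

The expectation is over the paths from $x$ of a policy attaining $\overline Q^*(x)$. The supremum is over the $\pi_\kappa$-paths from $x$. Both quantities increase with $f$ and are at most $\frac\gamma{1-\gamma}\|f\|$.

**Theorem 2** *For $0\le\kappa<1$, at every state-action pair,*

$$0\le\overline Q^*-\overline Q^{\pi_\kappa}\le\mathcal A\Big[\frac{2\kappa}{1+\kappa}\,\Delta\Big]\le2\kappa\,\frac\gamma{1-\gamma}\,\|\Delta\|,\tag{5}$$

$$0\le\underline Q^*-\underline Q^{\pi_\kappa}\le\mathcal W\Big[\frac{1-\kappa}{1-\kappa+2\kappa p_\kappa}\,\Delta\Big]\le\frac{1-\kappa}{2\kappa}\,\frac\gamma{1-\gamma}\,\Big\|\frac\Delta{p_\kappa}\Big\|,\tag{6}$$

*where the last bound is omitted for $\kappa=0$. In particular, $\overline Q^{\pi_\kappa}\to\overline Q^*$ as $\kappa\to0$, and $\underline Q^{\pi_\kappa}\to\underline Q^*$ as $\kappa\to1$.*

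*Proof.* Along any path from $x$ we have $Q_\kappa(x_{k+1})\le V(i_{k+1})$, that is,
$$g_{i_k}(u_k)\le Q_\kappa(x_k)-\gamma Q_\kappa(x_{k+1})+d(x_k,i_{k+1}),$$
with equality on $\pi_\kappa$-paths. Multiply by $\gamma^k$ and sum. The values of $Q_\kappa$ are bounded and telescope, leaving

$$R\le Q_\kappa(x)+\sum_{k\ge0}\gamma^kd(x_k,i_{k+1}),\qquad\text{with equality on }\pi_\kappa\text{-paths}.\tag{7}$$

First take expectations in (7). The $k$-th temporal difference has conditional mean $b(x_k)\ge0$. Using the equality for $\pi_\kappa$, and the inequality for the policy defining $\mathcal A$, we get

$$Q_\kappa+b\;\le\;\overline Q^{\pi_\kappa}\;\le\;\overline Q^*\;\le\;Q_\kappa+b+\mathcal A[b].\tag{8}$$

Next take infima in (7). On every $\pi_\kappa$-path, the $k$-th temporal difference is at least $-s(x_k)$. On the other hand, every policy has a path that always moves to a worst successor, and on it the $k$-th temporal difference equals $-s(x_k)\le0$. Thus

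$$Q_\kappa-s-\mathcal W[s]\;\le\;\underline Q^{\pi_\kappa}\;\le\;\underline Q^*\;\le\;Q_\kappa-s.\tag{9}$$

By (8) and (9), the two losses lie in $[0,\mathcal A[b]]$ and $[0,\mathcal W[s]]$, and moreover $b+s\le\Delta$. Lemma 1 now gives

$$(1+\kappa)\,b\le2\kappa\,(b+s)\le2\kappa\,\Delta,\qquad(1-\kappa+2\kappa p_\kappa)\,s\le(1-\kappa)(b+s)\le(1-\kappa)\,\Delta,\tag{10}$$

which proves (5) and (6). The limits follow because $\Delta$ does not depend on $\kappa$ and $p_\kappa$ is at least the smallest positive transition probability. ∎

We note four consequences.

1. The printed bounds (2) and (3) become true, with their constants unchanged, when $\Delta$ is replaced by $\max_x\Delta(x)$ and $p_\kappa$ by $\min_xp_\kappa(x)$.

2. Without any replacement, (2) holds at every pair maximizing $\Delta$, and (3) holds at every pair maximizing $\Delta/p_\kappa$.

3. Inequality (2) holds as printed at all pairs if $\kappa=0$ or $2\kappa\gamma\ge1-\gamma$. The first case is contained in (5). For the second, (8) and (9) give $\underline Q^*\le Q_\kappa\le\overline Q^{\pi_\kappa}$, so the loss in expected return never exceeds $\Delta$.

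4. The known limits of the value function come with rates. By (8) and (9), $\|\overline Q^*-Q_\kappa\|\le\|b\|/(1-\gamma)$ and $\|Q_\kappa-\underline Q^*\|\le\|s\|/(1-\gamma)$. By (10), these are $O(\kappa)$ and $O(1-\kappa)$ for a fixed MDP.

## 4 COUNTEREXAMPLE: A SINGLE INVESTMENT DECISION

We now make the investor of section 1 precise. Let $\kappa,\gamma,q,c\in(0,1)$. There are four states and two actions, *cash* and *stock*, which differ only in state 2.

| state | action | reward | next state |
|---|---|---|---|
| 1 | either | $0$ | 2 |
| 2 | cash | $c$ | 4 |
| 2 | stock | $0$ | 4 with probability $q$, otherwise 3 |
| 3 | either | $1/(\gamma(1-q))$ | 4 |
| 4 | either | $0$ | 4 |

Seen from state 2, the stock returns $0$ with probability $q$ and $1/(1-q)$ otherwise, so its mean is $1$. Equation (1) gives $Q_\kappa(2,\text{cash})=c$. For $e=Q_\kappa(2,\text{stock})$ it gives $(1-\kappa)\big(1-(1-q)e\big)=(1+\kappa)qe$, so

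$$e=\frac{1-\kappa}{1-\kappa+2\kappa q}\in(0,1).$$

Let $x$ be either pair at state 1. Then
$$\Delta(x)=\gamma(1-c),\qquad p_\kappa(x)=1,\qquad\Delta(2,\text{stock})=1,\qquad p_\kappa(2,\text{stock})=q.$$
At all remaining pairs, $\Delta=0$ and $p_\kappa=1$.

**Expected return.** If $c>e$, then $\pi_\kappa$ keeps cash and
$$\overline Q^*(x)-\overline Q^{\pi_\kappa}(x)=\gamma(1-c)=\Delta(x)>0.$$
Hence (2) fails whenever $0<2\kappa\gamma<1-\gamma$. So consequence 3 lists exactly the parameters for which (2) holds in every MDP.

The componentwise bound in (5) equals $2\kappa\gamma/(1+\kappa)$ at $x$. The loss approaches this value as $c\downarrow e$ and then $q\to1$, so the bound is sharp for all $\kappa$ and $\gamma$.

**Worst case return.** If $c<e$, then $\pi_\kappa$ buys the stock and
$$\underline Q^*(x)-\underline Q^{\pi_\kappa}(x)=\gamma c.$$
Inequality (3) would require $\frac c{1-c}\le\frac{1-\kappa}{2\kappa}\frac\gamma{1-\gamma}$. But $e\to1$ as $q\to0$, so $c$ can be arbitrarily close to $1$. Hence for *every* $\kappa,\gamma\in(0,1)$ there is an MDP in which (3) fails.

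The componentwise bound in (6) equals $\gamma e$ at $x$. The loss approaches it as $c\uparrow e$, so this bound is sharp as well.

**A numerical instance.** Take $\kappa=\frac12$, $\gamma=\frac14$, $q=\frac1{10}$ and $c=\frac45$, so that $e=\frac56>c$. At $x$, inequality (3) claims $\frac15\le\frac1{120}$. Replacing only $\Delta$ by its maximum gives $\frac15\le\frac16$, and replacing only $p_\kappa$ by its minimum gives $\frac1{50}\le\frac1{120}$. All three statements are false. Neither replacement in consequence 1 suffices alone, and merely taking maximum norms on both sides does not repair (3).

## 5 CONCLUSION

The componentwise upper bounds of Neuneier & Mihatsch are false as printed. Their two limits are correct, and their constants are valid once the gap and the worst case probability are taken along the trajectory, or at their extremes. The proof writes the return as $Q_\kappa$ plus a sum of temporal differences, and then takes the mean of this sum for one bound and its infimum for the other. The form of $\mathcal X^\kappa$ enters only through Lemma 1, so the same argument applies to any other weighting of temporal differences that satisfies that lemma.

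**References**

I. Cascos, M. Tarsia (2026) Integrated expectile-based measures of inequality. arXiv:2606.12333.

P. Clavier, E. Rachelson, E. Le Pennec, M. Geist (2024) Bootstrapping Expectiles in Reinforcement Learning. arXiv:2406.04081.

Y. Jiang, Q. Liu, X. Ma, C. Li, Y. Yang, J. Yang, B. Liang, Q. Zhao (2024) Learning Diverse Risk Preferences in Population-based Self-play, in *Proceedings of AAAI*. arXiv:2305.11476.

S. Kakade, J. Langford (2002) Approximately Optimal Approximate Reinforcement Learning, in *Proceedings of the 19th International Conference on Machine Learning*.

O. Mihatsch, R. Neuneier (2002) Risk-Sensitive Reinforcement Learning. *Machine Learning* 49.

R. Neuneier, O. Mihatsch (1999) Risk Sensitive Reinforcement Learning, in *Advances in Neural Information Processing Systems 11*, MIT Press.

W. K. Newey, J. L. Powell (1987) Asymmetric Least Squares Estimation and Testing. *Econometrica* 55.

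A. Y. Ng, D. Harada, S. Russell (1999) Policy Invariance under Reward Transformations: Theory and Application to Reward Shaping, in *Proceedings of the 16th International Conference on Machine Learning*.

Y. Shen, M. J. Tobia, T. Sommer, K. Obermayer (2014) Risk-sensitive Reinforcement Learning. *Neural Computation* 26. arXiv:1311.2097.

R. J. Williams, L. C. Baird (1994) Tight Performance Bounds on Greedy Policies Based on Imperfect Value Functions, in *Proceedings of the Tenth Yale Workshop on Adaptive and Learning Systems*.
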